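# The final state of a Vlasov–Poisson plasma determines a generic external magnetic field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the three-dimensional Vlasov–Poisson system with a nonzero, smooth, compactly supported initial datum, controlled by a magnetic field in $L^2(0,T;W^{2,\beta}\cap H^1)$, $\beta>3$. We ask how many controls lead to the same final state. For every $T>0$ and every field in a residual set (in the sense of Baire), there is essentially one. Suppose that a second field of this class produces the same state, from any smooth compactly supported datum and in time at most $T$. Then it needs exactly the time $T$, starts from the same datum, and agrees with the first field wherever there is plasma. We also prove a local version. If such a state is the target of the tracking problem without regularization, the optimal control is therefore unique on the region occupied by the plasma.

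## 1 Introduction

A collisionless plasma in an external magnetic field $B=B(t,x)$ is modelled by

$$
\partial_tf+v\cdot\partial_xf+(E_f+v\times B)\cdot\partial_vf=0,\qquad f|_{t=0}=\mathring f. \tag{1}
$$

Here $f=f(t,x,v)\ge0$ is the distribution function and $x,v\in\mathbb R^3$. The charge density and the self-consistent electric field are

$$
\rho_f=\int f\,dv,\qquad E_f(t,x)=\int\frac{x-y}{|x-y|^3}\,\rho_f(t,y)\,dy .
$$

For $B=0$, global classical solutions were obtained by K. Pfaffelmoser [13] and by P.-L. Lions and B. Perthame [12]. Control through a source term in the presence of external fields was studied by O. Glass and D. Han-Kwan [6]. P. Knopf [8] uses the field itself as the control, in the space

$$
\mathcal V=L^2\big(0,T;W^{2,\beta}\cap H^1(\mathbb R^3;\mathbb R^3)\big),\qquad 3<\beta<\infty .
$$

He constructs the field-state operator $B\mapsto f_B$ and studies the problem

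$$
\text{Minimize}\quad J(B)=\tfrac12\|f_B(T)-f_d\|_{L^2}^2+\tfrac\lambda2\|D_xB\|_{L^2}^2,\qquad B\in\mathbb B_K, \tag{2}
$$

where $\mathbb B_K$ is the closed ball of radius $K$ in $\mathcal V$. He shows that minimizers exist, and that interior local minimizers are unique if $T/\lambda$ is small. P. Knopf and J. Weber [9] obtain short-time uniqueness for fields generated by finitely many coils.

In these results uniqueness is produced by the regularization term. We ask a question about the dynamics alone: *how many fields lead to the same final state?* For a finite-dimensional control system one expects infinitely many. Here, however, the control depends on four variables and the final state on six, so the state has room to record the whole control. Of course it cannot record anything outside the plasma region

$$
\mathcal P_B:=\{(t,x)\in[0,T]\times\mathbb R^3:\rho_{f_B}(t,x)>0\}.
$$

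Let $T>0$ be arbitrary and let $\mathring f\in C_c^\infty(\mathbb R^6)$ be nonnegative and nonzero. We construct a residual set $\mathcal G\subset\mathcal V$ such that every $B\in\mathcal G$ has the following properties (Theorem 10 and Corollary 12).

- If $\tilde B\in\mathcal V$ and $f_{\tilde B}(T)=f_B(T)$, then $\tilde B=B$ almost everywhere on $\mathcal P_B$.
- This remains true if the second solution may start from any nonnegative $C_c^\infty$-datum at any time $T_0\in[0,T[$. Then $T_0=0$ and the datum is $\mathring f$. In particular, $B$ is time-optimal for its own final state.
- Suppose the final states agree only on an open set, however small, on which the gradient of $f_B(T)$ does not vanish. Then the fields agree along all particle paths ending in this set.
- If $B\in\mathbb B_K$, $f_d=f_B(T)$ and $\lambda=0$, the solution of (2) is unique on $\mathcal P_B$. The solutions for $\lambda>0$ converge to it there as $\lambda\to0$.

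The same holds for a residual subset of the divergence-free fields. The second field need not be generic, divergence-free or close to $B$. The first field has to be generic, and smooth fields do not belong to $\mathcal G$ (Remark 11). We do not obtain a stability estimate.

We are not aware of an earlier result that recovers a time-dependent field from one state of a Vlasov equation. Static magnetic fields are determined by complete boundary data under a simplicity assumption, as shown by N. Dairbekov, G. Paternain, P. Stefanov and G. Uhlmann [3]. For time-dependent fields and bounded speeds, the linearized problem resembles the light ray transform, which misses an open set of singularities [11]. We therefore do not try to invert the linearization.

Instead we use that $B$ does not depend on $v$. A fine oscillation of $B$ at time $t$ leaves an oscillation in $f_B(T)$ whose phase depends only on where the particle was at time $t$. Thus the final state shows which particles have met. This forces any second solution to contain affine, possibly accelerated, copies of pieces of the first. Poisson's equation rules out the acceleration, and then the copies use up all the available time.

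Several ideas are borrowed. J.-M. Bony [2] showed that singularities of nonlinear equations behave linearly up to about twice the basic regularity, and Lemma 3 is an elementary instance of this principle. Y. Kurylev, M. Lassas and G. Uhlmann [10] identify space-time points through the rays issuing from them. The curves of subspaces in Section 2 are dual to Jacobi curves [1]. The use of irregularity in time in Section 5 is modelled on deterministic versions of Norris' lemma, see M. Hairer and N. Pillai [7].

## 2 Notation and preliminaries

We fix $T$, $\beta$ and $\mathring f$ as above and write $z=(x,v)$. The space $\mathbb V:=W^{2,\beta}\cap H^1(\mathbb R^3;\mathbb R^3)$ is embedded in $C^{1,\gamma}$ with $\gamma=1-3/\beta$. Let $\mathbb U$ be either $\mathbb V$ or its subspace of divergence-free fields, and put $\mathcal U:=L^2(0,T;\mathbb U)$.

By a *test field* we mean a divergence-free $b\in C_c^\infty(\mathbb R^3;\mathbb R^3)$. Cutting off a vector potential shows that any smooth divergence-free field on $\mathbb R^3$ agrees with a test field on a given ball.

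**Proposition 1** ([8, Sections 3 and 4])**.** *For every $B\in\mathcal V$, problem (1) has a unique compactly supported strong solution*

$$
f_B\in C([0,T];C_b^1(\mathbb R^6))\cap W^{1,2}(0,T;C_b(\mathbb R^6)).
$$

*Its norm and its support are bounded uniformly for $B\in\mathbb B_K$. The map $B\mapsto f_B$ is continuous from $\mathcal V$ to $C([0,T];C_b^1)$. If $B_n\rightharpoonup B$ in $\mathcal V$, then $f_{B_n}\to f_B$ in $L^2([0,T]\times\mathbb R^6)$.*

By the Arzelà–Ascoli theorem, the last convergence is also uniform.

For $g=g(z)$ supported in a fixed ball we have the standard estimates

$$
\|E_g\|_{C^{0,1/2}}\le C\|g\|_\infty,\qquad \|E_g\|_{C_b^1}\le C\|g\|_{C^{0,1/2}},\qquad \|E_g\|_{W^{2,\beta}}\le C\|g\|_{C_b^1}. \tag{3}
$$

If such functions $g_n$ tend to zero weakly-$*$ in $L^\infty$, then $E_{g_n}\to0$ uniformly.

When $B$ is fixed we write

$$
f=f_B,\quad \rho=\rho_f,\quad j=\int vf\,dv,\quad E=E_f,\quad F=E+v\times B,\quad \mathcal L=\partial_t+v\cdot\partial_x+F\cdot\partial_v .
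$$

Since $\partial_t\rho=-\operatorname{div}j$, the derivative $\partial_tE$ is bounded. The difference $d=f_{B+H}-f_B$ satisfies

$$
\mathcal Ld=-(E_d+v\times H)\cdot\partial_vf_{B+H},\qquad d(0)=0. \tag{4}
$$

Both $E$ and $B$ lie in $L^2(0,T;C^{1,\gamma})$. Hence the system $\dot x=v$, $\dot v=F$ has a volume preserving flow $Z(s,t,z)=(X,V)(s,t,z)$ with $Z(t,t,z)=z$, and $f$ is constant along it. The functions $Z$ and $\partial_zZ$ are continuous in $(s,t,z,B)$.

Suppose that a continuous function $g$ is absolutely continuous along characteristics, with derivative $k\in L^1_{loc}$. Then a change of variables gives $\mathcal Lg=k$ in distributions, where $F\cdot\partial_vg$ means $\operatorname{div}_v(Fg)$.

If $B$ is smooth with bounded derivatives, then $f_B$ is smooth. This follows by alternating between Schauder estimates for $E$ and the formula $f(t)=\mathring f\circ Z(0,t,\cdot)$. Along a finite-dimensional affine family of such fields, $f_B$ is continuously differentiable in the parameter with values in every $C([0,T];C_b^k)$. To see this, apply Gronwall's lemma to (4) and its $z$-derivatives.

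We label particles by their final state and abbreviate $Z(t,z):=Z(t,T,z)$. We define

$$
\Pi(t,z):=\{\partial_zX(t,z)^{\mathsf T}\xi:\xi\in\mathbb R^3\},\qquad \Sigma(z):=\bigcup_{t\in[0,T]}\Pi(t,z),
$$

$$
\Gamma(s,t,z):=(\partial_vX)\big(t,s,Z(s,z)\big)\in\mathbb R^{3\times3}.
$$

Each $\Pi(t,z)$ is a three-dimensional subspace of $\mathbb R^6$, and we regard it as a point of the Grassmann manifold. The set $\{(z,\zeta):\zeta\in\Sigma(z)\}$ is closed.

**Lemma 2.** *Let $B\in\mathcal V$.*

*(a) $\Pi(s,z)=\Pi(t,z)$ iff $\Gamma(s,t,z)=0$, and $\Pi(s,z)\cap\Pi(t,z)=\{0\}$ iff $\Gamma(s,t,z)$ is invertible. The latter holds for $0<|t-s|\le\varepsilon_0$, where $\varepsilon_0>0$ is uniform for $z$ and $B$ in bounded sets.*

*(b) The derivative $\partial_t\Pi$ exists, is continuous in $(t,z)$, and never vanishes.*

*(c) Every three-dimensional subspace contained in $\Sigma(z)$ equals $\Pi(t,z)$ for some $t$.*

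**Proof.** *Items (a) and (b):* We use $Z(s,\cdot)$ as coordinates. Then $\Pi(s,z)$ becomes $\mathbb R^3\times\{0\}$, and $\Pi(t,z)$ becomes the row space of the matrix $(\partial_xX(t,s,\cdot),\Gamma)$. This gives both equivalences. Since $\partial_zZ(t,s,\cdot)=I+O(|t-s|^{1/2})$, we have

$$
\Gamma=(t-s)\big(I+O(|t-s|^{1/2})\big),
$$

which completes (a). The derivative $\partial_t\partial_zX=\partial_zV$ is continuous, hence so is $\partial_t\Pi$. For $t$ near $s$, the space $\Pi(t,z)$ is the row space of $(I,S(t))$, where $S=(\partial_xX)^{-1}\Gamma$ is $C^1$ and $S'(s)=I$. This proves (b).

*Item (c):* Let $P$ be a three-dimensional subspace different from all $\Pi(t,z)$. Two planes in $P$ always intersect nontrivially. By (a), $\dim(P\cap\Pi(t,z))=2$ is therefore possible only for finitely many $t$.

Locally in $t$, the space $P\cap\Pi(t,z)$ is the kernel of a $3\times3$ matrix that is $C^1$ in $t$. If this kernel is a line, it is spanned by the cross product of two rows. All these lines thus lie in the images of finitely many $C^1$-maps of two variables. Hence $P\cap\Sigma(z)$ is a null set in $P$. ∎

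## 3 High frequencies of the final state

Let $\chi\in C_c^\infty(\mathbb R^6)$ and $q\in C_c^\infty(\mathbb R^6\setminus\{0\})$ be real-valued, with $q$ even. For $\omega\ge1$ we define

$$
N_\omega(g):=\big\|\chi\,q(D/\omega)(\chi g)\big\|_{L^1(\mathbb R^6)},
$$

where $q(D/\omega)$ is the Fourier multiplier with symbol $q(\zeta/\omega)$. Note that $N_\omega(g)\le C\|g\|_\infty$ uniformly in $\omega$.

We show that no field can create strong oscillations outside $\Sigma$, while arbitrarily small fields create them inside $\Sigma$.

**Lemma 3.** *Let $B\in\mathcal V$ and suppose that $\Sigma(z)\cap\operatorname{supp}q=\emptyset$ for all $z\in\operatorname{supp}\chi$. Then $N_\omega(f_B(T))\le C\omega^{-14/5}$ for all $\omega\ge1$.*

**Proof.** It suffices to consider large $\omega$. Put $\mu:=\omega^{19/20}$, and mollify $E$ and $B$ in $x$ at the scale $1/\mu$ with an even kernel. Let $F^\mu$, $\mathcal L^\mu$ and $Z^\mu$ be the resulting force, operator and flow. Put $f^\mu(t):=\mathring f\circ Z^\mu(0,t,\cdot)$.

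All estimates below refer to a fixed large ball. We have $Z^\mu\to Z$ and $\partial_zZ^\mu\to\partial_zZ$ uniformly. The chain rule and Gronwall's lemma give, by induction,

$$
|\partial_z^kZ^\mu|+|\partial_z^kf^\mu|\le C_k\mu^{k-1},\qquad k\ge1 .
$$

The remainder $R:=F-F^\mu$ is affine in $v$ and satisfies $\operatorname{div}_vR=0$. The $W^{2,\beta}$-bounds on $E$ and $B$ give $\|R\|_{L^2(0,T;L^2)}\le C\mu^{-2}$. The function $r:=f-f^\mu$ solves $\mathcal Lr=-R\cdot\partial_vf^\mu$, and hence $\|r(t)\|_{L^2}\le C\mu^{-2}$.

We integrate $\mathcal L^\mu f=-R\cdot\partial_vf^\mu-\operatorname{div}_v(Rr)$ along $Z^\mu$. This gives $f(T)=f^\mu(T)-g_1-g_2$ with

$$
g_1=\int_0^T[R\cdot\partial_vf^\mu]\big(t,Z^\mu(t,T,\cdot)\big)\,dt,\qquad
g_2=\int_0^T[\operatorname{div}_v(Rr)]\big(t,Z^\mu(t,T,\cdot)\big)\,dt .
$$

For Lipschitz $u$, a change of variables and an integration by parts yield $|\int g_2u\,dz|\le C\mu^{-4}\|\partial_zu\|_\infty$. We take $u=\chi\,q(D/\omega)(\chi u_0)$ with $\|u_0\|_\infty\le1$ and obtain

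$$
N_\omega(g_2)\le C\omega\mu^{-4}=C\omega^{-14/5}.
$$

Now let $\zeta\in\operatorname{supp}q$. The Fourier transform of $\chi f^\mu(T)$ at $\omega\zeta$ is $O((\mu/\omega)^k)$ for every $k$. That of $\chi g_1$ equals

$$
\int_0^T\!\!\iint R\cdot\partial_vf^\mu\;\chi\big(Z^\mu(T,t,x,v)\big)\,e^{-i\omega\zeta\cdot Z^\mu(T,t,x,v)}\,dv\,dx\,dt .
$$

The gradient $\partial_v(\zeta\cdot Z(T,t,x,v))$ vanishes exactly if $\zeta\in\Pi(t,Z(T,t,x,v))$. By the hypothesis and compactness, the $v$-gradient of $\zeta\cdot Z^\mu$ is therefore bounded away from zero on the support of the integrand.

Since $R$ is affine in $v$, each integration by parts in $v$ gains a factor $\mu/\omega$. Thus both Fourier transforms decay faster than any power of $\omega$, uniformly in $\zeta$. The same follows for $N_\omega(f^\mu(T))$ and $N_\omega(g_1)$. ∎

Next, fix $t_0\in[0,T[$ and $\xi,p\in\mathbb R^3$ with $\xi\ne0$. With $\delta:=\omega^{-13/5}$ and $h:=\omega^{-11/10}$ we define the pulse

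$$
H_\omega(t,x):=\frac{\delta}{h\omega}\,\mathbf 1_{[t_0,t_0+h]}(t)\,\operatorname{curl}\big(e^{-|x|^2}\sin(\omega\xi\cdot x)\,p\big).
$$

It is divergence-free, and $\|H_\omega\|_{\mathcal V}\le C\delta h^{-1/2}\omega^2=C\omega^{-1/20}$. We also put

$$
\phi(z):=\xi\cdot X(t_0,z),\qquad
\alpha(z):=\big[e^{-|x|^2}(\xi\times p)\cdot(v\times\partial_vf_B)\big]\big(t_0,Z(t_0,z)\big),
$$

$$
\mathcal I(B):=\int\chi^2\,|q(\partial_z\phi)\,\alpha|\,dz .
$$

The number $\mathcal I(B)$ depends continuously on $B$.

**Lemma 4.** *For every $B\in\mathcal V$,*

$$
\liminf_{\omega\to\infty}\ \omega^{13/5}N_\omega\big(f_{B+H_\omega}(T)-f_B(T)\big)\ge\tfrac12\,\mathcal I(B).
$$

**Proof.** Let $d:=f_{B+H_\omega}-f_B$. By (3), (4) and Gronwall's lemma, $\|d\|_\infty\le C\delta$.

We integrate (4) along characteristics. During the pulse, the phase $\omega\xi\cdot X$ changes by $O(\omega h)=o(1)$. Moreover, $\partial_vf_{B+H_\omega}\to\partial_vf_B$ uniformly. The term containing $H_\omega$ therefore contributes $\delta\alpha\cos(\omega\phi)+o(\delta)$, uniformly in $z$.

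Define $d_0$ by $d_0(t,Z(t,z)):=\delta\alpha(z)\cos(\omega\phi(z))$. For $t\ge t_0+h$ we obtain

$$
\|(d-d_0)(t)\|_\infty\le o(\delta)+C\int_{t_0}^T\|E_{d_0(s)}\|_\infty\,ds+C\int_{t_0+h}^t\|(d-d_0)(s)\|_\infty\,ds .
$$

The Riemann–Lebesgue lemma in the variables $Z(t_0,z)$ shows that $d_0(s)/\delta\to0$ weakly-$*$ for each $s$. By dominated convergence the first integral is $o(\delta)$. Hence $d(T)=\delta\alpha\cos(\omega\phi)+o(\delta)$ uniformly.

We have $q(D/\omega)u(z)=\int\check q(y)\,u(z-y/\omega)\,dy$. Since $\alpha$ is continuous, $\phi$ is $C^1$ and $q$ is even, dominated convergence gives

$$
q(D/\omega)\big(\chi\alpha\cos(\omega\phi)\big)-q(\partial_z\phi)\,\chi\alpha\cos(\omega\phi)\to0
$$

pointwise and boundedly. The claim follows from $|\cos(\omega\phi)|\ge\frac12+\frac12\cos(2\omega\phi)$ and the Riemann–Lebesgue lemma. ∎

## 4 The set of generic fields

We fix a countable family $\mathcal A$ of pairs $(\chi,q)$ with the following property. For all $z$, all $\zeta\ne0$ and all $\varepsilon>0$, some pair satisfies $\chi(z)q(\zeta)\neq0$, with $\chi$ supported within distance $\varepsilon$ of $z$ and $q$ within distance $\varepsilon$ of $\{\zeta,-\zeta\}$.

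**Definition 5.** The set $\mathcal G$ consists of all $B\in\mathcal U$ with the following three properties.

- **(G1)** Let $(v\times\partial_vf_B)(t,Z(t,z))\ne0$, let $\zeta\in\Pi(t,z)$, and let $(\chi,q)\in\mathcal A$ satisfy $\chi(z)q(\zeta)\ne0$. Then $\omega^{14/5}N_\omega(f_B(T))$ is unbounded.
- **(G2)** Let $I\subset[0,T]$ be a compact interval of positive length and let $w:I\to\mathbb U^*$ be continuous. If $\langle w(t),B(t)\rangle$ is essentially bounded on $I$, then $w=0$.
- **(G3)** For a dense set of $z\in\mathbb R^6$, the curve $t\mapsto\Pi(t,z)$ is injective on $[0,T]$.

**Proposition 6.** *The set $\mathcal G$ is residual in $\mathcal U$.*

**Proof.** *Condition (G1):* Let $(\chi,q)\in\mathcal A$, let $t_0,\xi,p$ be rational, and let $m\in\mathbb N$. The set

$$
\mathcal F:=\big\{B\in\mathcal U:\ \mathcal I(B)\ge1/m,\ \ N_\omega(f_B(T))\le m\,\omega^{-14/5}\text{ for all }\omega\ge1\big\}
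$$

is closed. If $B\in\mathcal F$, Lemma 4 shows that $B+H_\omega\notin\mathcal F$ for large $\omega$. Since $H_\omega\to0$, the set $\mathcal F$ is nowhere dense.

Suppose that (G1) fails at $t$, $z$ and $\zeta=\partial_zX(t,z)^{\mathsf T}\xi$. We move $(t,\xi)$ slightly to rational values $(t_0,\xi)$ such that $t_0<T$ and $\xi$ is not parallel to $v\times\partial_vf_B$. Then we choose a rational $p$ with $\alpha(z)\ne0$. This gives $\mathcal I(B)>0$, so $B$ lies in one of the countably many sets $\mathcal F$.

*Condition (G2):* The space $\mathbb U$ is separable and reflexive, so the unit sphere of $\mathbb U^*$ has a countable dense subset. Suppose that (G2) fails, and normalize $w$ at a point where it is nonzero. There are then an element $w_0$ of that subset, an interval $I$ with rational endpoints and $m\in\mathbb N$ such that

$$
|\langle w_0,B(t)\rangle|\le m+\tfrac12\|B(t)\|_{\mathbb U}\quad\text{for almost all }t\in I .
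$$

This inequality defines a closed subset of $\mathcal U$, and we show that it has no interior. Choose a unit vector $b\in\mathbb U$ with $\langle w_0,b\rangle\ge\frac34$. Choose $n$ such that $\|B(t)\|_{\mathbb U}\le n$ on a subset of $I$ of positive measure. Adding $(4m+6n+1)\,b$ to $B$ on a part of this subset with arbitrarily small positive measure violates the inequality.

*Condition (G3):* Let $U$ be a ball from a countable basis of $\mathbb R^6$. By Lemma 2(a), the fields for which $\Pi(\cdot,z)$ is injective for some $z\in U$ form an open set. It remains to approximate a given $B$ by such fields. After mollification, we may assume that $B$ is smooth with bounded derivatives.

The points $Z(T,t,x,0)$ form a null set. We can therefore fix $z\in U$ with $V(t,z)\ne0$ for all $t$, and we omit $z$ from the notation. Suppose that $\Gamma(s,t)=0$ for some $s<t$. For a traceless matrix $M$ consider

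$$
H(\tau,x):=\vartheta(\tau)\,r\,b\big((x-X(\tau))/r\big),
$$

where $\vartheta$ is smooth, $0<r<1$, and $b$ is a test field with $b(x)=Mx$ near $0$.

Let a prime denote the derivative at $B$ in the direction $H$. By (4),

$$
\mathcal Lf'=-(E_{f'}+v\times H)\cdot\partial_vf .
$$

Gronwall's lemma gives $\|f'\|_\infty=O(r)$ and $\|\partial_zf'\|_\infty=O(1)$. Interpolation and (3) yield $\|E_{f'}(\tau)\|_{C_b^1}=O(\sqrt r)$, and also $Z'=O(r)$. The field $H$ vanishes on the chosen path. Duhamel's formula for the linearized characteristic system thus gives

$$
\Gamma'(s,t)=\int_s^t\vartheta(\tau)\,\Gamma(\tau,t)\,[V(\tau)]_\times M\,\Gamma(s,\tau)\,d\tau+O(\sqrt r),
$$

where $[V]_\times y=V\times y$.

Take $\tau_0$ slightly larger than $s$. Then $\Pi(\tau_0)$ is transversal to $\Pi(s)=\Pi(t)$, so $\Gamma(s,\tau_0)$ and $\Gamma(\tau_0,t)$ are invertible. The matrices $[V(\tau_0)]_\times M$ span a space of dimension six. We first concentrate $\vartheta$ near $\tau_0$ and then take $r$ small. This gives three fields $H$ whose derivatives $\Gamma'(s,t)$ are linearly independent.

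The zeros of $\Gamma$ with $s<t$ form a compact set, by Lemma 2(a). Hence there is a family $B+\sum_{i=1}^np_iH_i$ such that $\partial_p\Gamma$ has rank at least three at every zero $(p,s,t)$ with $s<t$ and $|p|$ small. By the implicit function theorem, these zeros lie in countably many $C^1$-manifolds of dimension $n-1$. Their projection to $\mathbb R^n$ is a null set. For almost all small $p$, the curve $\Pi(\cdot,z)$ is therefore injective. ∎

## 5 The linear Vlasov equation for a generic field

In this section $B$ satisfies (G2), which we use in the following form. Let $w(t,x)$ be a continuous vector field for $t$ in an open interval, supported in a fixed ball in $x$. Then

$$
\int B\cdot w\,dx\ \text{ is locally bounded in }t\quad\Longrightarrow\quad\int b\cdot w(t)\,dx=0\ \text{ for all }t\text{ and all test fields }b. \tag{5}
$$

By a *local solution* we mean a function $g$ on an open subset of $]0,T[\times\mathbb R^6$ such that $g$ and $\partial_zg$ are continuous and $\mathcal Lg=0$.

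**Lemma 7.** *If a local solution satisfies $v\times\partial_vg=0$, then $\partial_zg=0$.*

**Proof.** *Step 1: Otherwise $E$ is locally static.* Suppose that $\partial_zg\ne0$ somewhere. Near such a point with $v\neq0$ we can write $g=G(t,x,k)$ with $k=|v|^2/2$. The magnetic term vanishes, so $G$ is $C^1$ and

$$
\partial_tG+v\cdot(\partial_xG+E\,\partial_kG)=0 .
$$

An affine function of $v$ that vanishes on a spherical cap is zero. Hence $\partial_tG=0$ and $\partial_xG=-E\,\partial_kG$. Since $\partial_zg\ne0$, we have $\partial_kG\ne0$. Thus $E$ is independent of $t$ on some open set $I\times O$.

*Step 2: The current vanishes everywhere.* For smooth $\Phi=\Phi(x)$, equation (1) gives

$$
\frac d{dt}\int\nabla\Phi\cdot j\,dx=\iint D^2\Phi(v,v)\,f\,dv\,dx+\int\rho\,\nabla\Phi\cdot E\,dx+\int B\cdot(\nabla\Phi\times j)\,dx. \tag{6}
$$

Take $\Phi=|\cdot|^{-1}*\partial_i\varphi$ with $\varphi\in C_c^\infty(O)$. Then $\int\Phi\rho\,dx=\int\varphi E_i\,dx$ is constant on $I$, so its derivative $\int\nabla\Phi\cdot j\,dx$ vanishes there. By (5) and (6), $\operatorname{curl}(\nabla\Phi\times j)=0$ on $I\times\mathbb R^3$.

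Fix $(t,x)$ in this set, and let $\varphi$ tend to the Dirac mass at $y\in O\setminus\{x\}$. For $\Phi=\partial_i|\cdot-y|^{-1}$ we obtain

$$
(j\cdot\nabla)\nabla\Phi+(\operatorname{div}j)\nabla\Phi-(\nabla\Phi\cdot\nabla)j=0\quad\text{at }(t,x).
$$

By analyticity this holds for all $y\ne x$. The first term is homogeneous of degree $-4$ in $x-y$ and the others are of degree $-3$, so the first term vanishes by itself. The Hessian of the function $y\mapsto j(t,x)\cdot y/|y|^3$ is therefore zero, which forces $j(t,x)=0$.

*Step 3: Contradiction.* With $j=0$ and $\Phi=|x|^2/2$, identity (6) reads

$$
0=\iint|v|^2f\,dv\,dx+\frac12\iint\frac{\rho(t,x)\rho(t,y)}{|x-y|}\,dx\,dy .
$$

This is impossible because $f\ge0$ and $f\ne0$. ∎

The next lemma says that the charge density alone determines a local solution.

**Lemma 8.** *Let $I$ be an open interval and $O$ a ball. Let $g$ be a local solution on $I\times O\times\mathbb R^3$ that vanishes for large $|v|$. If $\int g\,dv=0$ on $I\times O$, then $g=0$.*

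**Proof.** For a polynomial $P(v)$ put $m_P:=\int Pg\,dv$ and $LP:=\partial_vP\times v$. The equation $\mathcal Lg=0$ gives

$$
\partial_tm_P=-\operatorname{div}m_{vP}+E\cdot m_{\partial_vP}+B\cdot m_{LP}. \tag{7}
$$

*Step 1: If $m_P=0$, then $m_{L_k(v_iP)}=0$ for all $i,k$.* We test (7) with $\varphi\in C_c^\infty(O)$ and apply (5) with $b$ constant on $O$. This gives $m_{LP}=0$. Consequently,

$$
\int\big(\nabla\varphi\cdot m_{vP}+\varphi\,E\cdot m_{\partial_vP}\big)\,dx=0 .
$$

We differentiate this identity in time, using (7). As $\partial_tE$ is bounded, all terms without $B$ are locally bounded. The terms with $B$ are

$$
\int B\cdot\sum_i\big(\partial_i\varphi\;m_{L(v_iP)}+\varphi\,E_i\,m_{L\partial_{v_i}P}\big)\,dx .
$$

By (5), every test field $b$ satisfies

$$
\sum_i\partial_{x_i}\big(b\cdot m_{L(v_iP)}\big)=\sum_iE_i\;b\cdot m_{L\partial_{v_i}P}\quad\text{on }I\times O .
$$

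Choose $b=M(x-x_0)$ near $x_0$, with $M$ traceless, and evaluate at $x_0$. It follows that the matrix $(m_{L_k(v_iP)})_{k,i}$ is a multiple of the identity. Its trace vanishes, because $\sum_iL_i(v_iP)=v\cdot LP=0$.

*Step 2: Induction.* Let $\eta:=v_1+iv_2$. The monomial $\eta^k\bar\eta^lv_3^n$ is an eigenfunction of $L_3$ with eigenvalue $-i(k-l)$. By Step 1, the property $m_P=0$ of such a monomial survives multiplication by $\eta$, $\bar\eta$ or $v_3$, provided the product has $k\ne l$.

Starting from $P=1$, we reach every monomial with $k\neq l$ in this way. Hence $m_{L_3P}=0$ for all polynomials $P$. Integration by parts and the Weierstrass theorem give $(v\times\partial_vg)_3=0$. The other components vanish in the same way. By Lemma 7, $g$ is constant in $v$, and thus $g=0$. ∎

## 6 Uniqueness of the field

A *competitor* consists of a time $T_0\in[0,T[$, a field $\tilde B\in L^2(T_0,T;\mathbb V)$, and a strong solution $\tilde f$ of the Vlasov–Poisson system with this field on $[T_0,T]$ such that $0\le\tilde f(T_0)\in C_c^\infty(\mathbb R^6)$. Its flow and all derived objects carry a tilde. Lemmas 2 and 3 apply to it on $[T_0,T]$.

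We first show that wherever the curves $\Pi$ and $\tilde\Pi$ coincide, the competitor is an affine copy of $f$ running at the same speed.

**Lemma 9.** *Let $B$ satisfy (G2), and let a competitor satisfy $\tilde f(T)=f(T)>0$ on an open set $\Omega$. Let $\mathcal O\subset\,]0,T[\times\Omega$ be open and let $\theta:\mathcal O\to[T_0,T]$ be continuous with*

$$
\tilde\Pi(\theta(t,z),z)=\Pi(t,z).
$$

*Then $\theta-t$ is locally constant, and $\tilde X(\theta(t,z),z)=AX(t,z)+a$ with a locally constant matrix $A$ and a locally constant vector $a$.*

**Proof.** *Step 1: Differentiation in time.* By Lemma 2(b), some local coordinate of $\tilde\Pi$ has a nonzero time derivative. The mean value theorem then shows that $c:=\partial_t\theta(t,z)$ exists and is continuous. The equality of the two subspaces means that

$$
(\partial_z\tilde X)(\theta,z)=A(t,z)\,\partial_zX(t,z) \tag{8}
$$

with an invertible matrix $A$. Both $A$ and $\partial_tA$ are continuous. Differentiating (8) gives

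$$
c\,(\partial_z\tilde V)(\theta,z)=\partial_tA\;\partial_zX+A\,\partial_zV .
$$

The right-hand side has rank three, so $c\ne0$. Both flows have Jacobian determinant one, and therefore

$$
(\det A)^2=c^3. \tag{9}
$$

From now on we use the variables $(t,x,v)=(t,Z(t,z))$ on a small product $I\times O\times O'$ of an interval and two balls. We put $y:=\tilde X(\theta,z)$ and $W:=\tilde V(\theta,z)$.

*Step 2: $\theta$ and $y$ do not depend on $v$.* Fix $(t,x)$ and write $(Y_\tau,W_\tau)(v):=\tilde Z(\tau,z(v))$, where $z(v)=Z(T,t,x,v)$. At $\tau=\theta(v)$, Step 1 gives $\partial_vY_\tau=0$ and $\partial_vW_\tau=A/c$. Hence, for any $\tau$,

$$
\partial_vY_\tau(v)=\int_{\theta(v)}^\tau\partial_vW_s(v)\,ds .
$$

Let $\mathcal Q\subset O'$ be a small cube, let $\tau$ be the mean of $\theta$ over $\mathcal Q$, and put $g:=\tau-\theta$. If $M$ is the value of $A/c$ at the centre, then

$$
M^{-1}\partial_vY_\tau=gI+R,\qquad|R|\le\varepsilon|g|,
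$$

where $\varepsilon\to0$ as the cube shrinks. The rows of the left-hand side are gradients. Thus $\partial_kg=\partial_iR_{ik}-\partial_kR_{ii}$ in distributions whenever $i\ne k$.

As $g$ has mean zero, there is $u\in H_0^1(\mathcal Q;\mathbb R^3)$ with $\operatorname{div}u=g$ and $\|\nabla u\|_{L^2}\le C\|g\|_{L^2}$, see [5, Section III.3]. By scaling, $C$ does not depend on the cube. It follows that

$$
\|g\|_{L^2}^2=\int g\operatorname{div}u\,dv\le C\varepsilon\|g\|_{L^2}^2 .
$$

So $g=0$ on small cubes, and then $\partial_vY_\tau=0$. We conclude that $\theta=\theta(t,x)$ and $y=y(t,x)$.

*Step 3: $\theta$ does not depend on $x$.* Differentiation along characteristics gives, in distributions,

$$
(\partial_t+v\cdot\partial_x)\theta=c,\qquad(\partial_t+v\cdot\partial_x)y=cW. \tag{10}
$$

The right-hand sides are continuous. Testing in $v$ with functions of prescribed zeroth and first moments shows that $\theta$ and $y$ are $C^1$. By (8), $\partial_xy=A+W\otimes\partial_x\theta$. Column and row operations now give

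$$
\det\frac{\partial(\theta,y)}{\partial(t,x)}
=\det\begin{pmatrix}c&\partial_x\theta^{\mathsf T}\\ cW&A+W\otimes\partial_x\theta\end{pmatrix}=c\det A .
$$

By (9), the square of this determinant is $c^5$. The left-hand side does not depend on $v$, so neither does $c$. Then (10) yields $\partial_x\theta=0$. Hence $c=c(t)$ and $A=\partial_xy$.

*Step 4: $y$ is affine in $x$ and independent of $t$.* By (10), $W=w+Qv$ with $w:=\partial_ty/c$ and $Q:=A/c$. The function $W=\tilde V(\theta(t),Z(T,t,x,v))$ is $C^1$ in $(x,v)$, so $y$ is $C^2$ in $x$. The characteristic system of the competitor gives

$$
(\partial_t+v\cdot\partial_x)(w+Qv)+Q(E+v\times B)=c\,\big(\tilde E+(w+Qv)\times\tilde B\big),
$$

where $\tilde E$ and $\tilde B$ are evaluated at $(\theta,y)$.

We compare powers of $v$. The quadratic terms give $\partial_x^2y=0$. Thus $Q=Q(t)$, and $w$ is affine in $x$. The remaining terms give

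$$
(\dot Q+\partial_xw)v+Q(v\times B)=c\,(Qv)\times\tilde B\quad\text{for all }v\in\mathbb R^3, \tag{11}
$$

$$
\partial_tw+QE=c\,\tilde E+c\,w\times\tilde B. \tag{12}
$$

In particular $\dot Q$ and $\partial_tw$ are locally square integrable, and both identities hold almost everywhere. We insert $v=u:=Q^{-1}w$ in (11) and use (12):

$$
Q(u\times B)=QE-c\,\tilde E+\big[\partial_tw-(\dot Q+\partial_xw)u\big].
$$

The bracket is affine in $x$. For $\varphi\in C_c^\infty(O)$, the integral $\int\partial_i\partial_k\varphi\;u\times B\,dx$ is therefore locally bounded in $t$. Since $u$ is continuous, (5) shows that $u(t,\cdot)\times b$ is affine on $O$ for every test field $b$.

Take $b=\exp(x_k)\,e_i$ on $O$, where $e_i$ is a standard basis vector and $i\ne k$. As $u$ is affine in $x$, we get $u\times e_i=0$ for all $i$. Hence $w=0$, and $y=Ax+a$ with constant $A$ and $a$. By (9), $c$ is constant too.

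*Step 5: $c=1$.* Now (11) and (12) say that $QF(t,x,v)=c\,\tilde F(\theta,y,Qv)$ for all $v\in\mathbb R^3$. Therefore

$$
f^*(t,x,v):=\tilde f\big(\theta(t),Ax+a,Qv\big)
$$

solves $\mathcal Lf^*=0$ on $I\times O\times\mathbb R^3$. By (9), its density is $c^{3/2}\tilde\rho(\theta,y)$. On the other hand, taking the divergence of $E=c^2A^{-1}\tilde E(\theta,Ax+a)$ gives $\rho=c^2\tilde\rho(\theta,y)$.

So $\sqrt c\,f^*-f$ has zero density, and it vanishes by Lemma 8. For $v\in O'$, however,

$$
f^*(t,x,v)=\tilde f(T,z)=f(T,z)=f(t,x,v)>0 .
$$

Hence $c=1$. ∎

We can now prove the main result.

**Theorem 10.** *Let $T>0$, let $\mathring f\in C_c^\infty(\mathbb R^6)$ be nonnegative and nonzero, and let $B$ belong to the residual set $\mathcal G\subset\mathcal U$. Let $(T_0,\tilde B,\tilde f)$ be any competitor.*

*(a) Suppose that $\tilde f(T)=f_B(T)$ on a nonempty open set $\Omega$ on which $\partial_zf_B(T)\ne0$. Then $T_0=0$ and $\tilde Z(t,z)=Z(t,z)$ on $[0,T]\times\Omega$. On the set*

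$$
\mathcal T:=\{(t,X(t,z)):t\in[0,T],\ z\in\Omega\}
$$

*we have $\tilde B=B$ almost everywhere, and $\tilde f=f_B$ on $\mathcal T\times\mathbb R^3$.*

*(b) If $\tilde f(T)=f_B(T)$ on $\mathbb R^6$, then $T_0=0$, $\tilde f=f_B$ on $[0,T]\times\mathbb R^6$, and $\tilde B=B$ almost everywhere on $\mathcal P_B$.*

**Proof.** We begin with (a). Since $f\ge0$, we have $f(T)>0$ on $\Omega$.

*Step 1: The competitor passes through every $\Pi(t,z)$.* Let $z\in\Omega$ and $(v\times\partial_vf)(t,Z(t,z))\ne0$. Suppose that some $\zeta\in\Pi(t,z)$ does not lie in $\tilde\Sigma(z)$. We can then choose $(\chi,q)\in\mathcal A$ with $\chi(z)q(\zeta)\ne0$ and $\operatorname{supp}\chi\subset\Omega$ such that Lemma 3 applies to the competitor. This gives

$$
N_\omega(f(T))=N_\omega(\tilde f(T))=O(\omega^{-14/5}),
$$

contrary to (G1). Hence $\Pi(t,z)\subset\tilde\Sigma(z)$.

The gradient of $f$ does not vanish along characteristics ending in $\Omega$. By Lemma 7, the pairs $(t,z)$ just considered are therefore dense in $[0,T]\times\Omega$. The inclusion is a closed condition, so it holds on this whole set. By Lemma 2(c), each $\Pi(t,z)$ equals $\tilde\Pi(\tau,z)$ for some $\tau\in[T_0,T]$.

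*Step 2: It does so with the same velocity.* Let $\overline U\subset\Omega$ be a closed ball. Divide $[T_0,T]$ into finitely many closed intervals $J_i$ on which $\tilde\Pi(\cdot,z)$ is injective for all $z\in\overline U$. The closed sets

$$
C_i:=\{(t,z)\in[0,T]\times\overline U:\ \Pi(t,z)\in\tilde\Pi(J_i,z)\}
$$

cover $[0,T]\times\overline U$. As there are finitely many, the closures of their interiors also cover it.

On $C_i$, the equation $\tilde\Pi(\theta_i,z)=\Pi(t,z)$ defines a continuous function $\theta_i$ with values in $J_i$. By Lemma 9, $\partial_t\theta_i=1$ in the interior of $C_i$. By continuity, for every $(t,z)\in[0,T]\times\Omega$ there is thus some $\tau\in[T_0,T]$ with

$$
\tilde\Pi(\tau,z)=\Pi(t,z)\quad\text{and}\quad\partial_\tau\tilde\Pi(\tau,z)=\partial_t\Pi(t,z). \tag{13}
$$

*Step 3: No time is left over.* Fix $z\in\Omega$ such that $\Pi(\cdot,z)$ is injective, and omit it from the notation. Equip the Grassmann manifold with a Riemannian metric. On the arc $\mathcal C:=\Pi([0,T])$ define a weight by $\kappa(\Pi(t)):=1/|\partial_t\Pi(t)|$.

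Let $S$ be the compact set of all $\tau$ that satisfy (13) for some $t$. By Step 2, $\tilde\Pi(S)=\mathcal C$. The area formula gives

$$
T=\int_{\mathcal C}\kappa\,d\mathcal H^1\le\int_S\kappa(\tilde\Pi(\tau))\,|\partial_\tau\tilde\Pi(\tau)|\,d\tau=|S|\le T-T_0 .
$$

Hence $T_0=0$, and $S=[0,T]$ because $S$ is closed. By (13), the map $\Pi^{-1}\circ\tilde\Pi:[0,T]\to[0,T]$ has derivative one, so it is the identity. By (G3) and continuity, $\tilde\Pi=\Pi$ on $[0,T]\times\Omega$.

*Step 4: Identification of the fields.* Lemma 9 with $\theta=t$ gives $\tilde X=AX+a$ with locally constant $A$ and $a$. By (8), both are continuous up to $t=T$, where $A=I$ and $a=0$. Hence $\tilde Z=Z$ on $[0,T]\times\Omega$.

The two forces thus agree almost everywhere on the relatively open set swept out by these characteristics. They are affine in $v$, so $\tilde E=E$ and $\tilde B=B$ almost everywhere on $\mathcal T$. Taking the divergence gives $\tilde\rho=\rho$ on $\mathcal T$. Lemma 8 applied to $\tilde f-f$, together with continuity at $t=0$ and $t=T$, completes the proof of (a).

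For (b) we take $\Omega=\{\partial_zf(T)\ne0\}$. Since $f(t,x,\cdot)$ is nonnegative and compactly supported, $\rho(t,x)>0$ holds exactly if $\partial_zf(t,x,v)\ne0$ for some $v$. Therefore $\mathcal T=\mathcal P_B$. The same reasoning shows that $\mathcal T=\{\tilde\rho>0\}$. Both solutions vanish outside $\mathcal T\times\mathbb R^3$, and (b) follows from (a). ∎

**Remark 11.** Theorem 10 fails on a dense set of fields, so "residual" cannot be replaced by "open and dense". Indeed, if $B$ is smooth with bounded derivatives, then $f_B(T)\in C_c^\infty$. Solving backwards from this state with any other such field produces a competitor. We do not know whether every field, including the smooth ones, is determined on $\mathcal P_B$ when the competitor is required to start from $\mathring f$ at time $0$.

## 7 The optimal control problem with vanishing regularization

We return to (2) and admit targets $f_d\in L^2(\mathbb R^6)$. Minimizers exist for every $\lambda\ge0$, by Proposition 1 and the weak compactness of $\mathbb B_K$.

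For $B\in\mathcal G\cap\mathbb B_K$ we define

$$
\mathcal M:=\{\tilde B\in\mathbb B_K:\ \tilde B=B\text{ almost everywhere on }\mathcal P_B\}.
$$

This set is convex and weakly compact. It therefore contains a unique element $B^\dagger$ that minimizes the strictly convex functional $\|D_x\tilde B\|_{L^2}^2$.

**Corollary 12.** *Let $T>0$ be arbitrary, let $B\in\mathcal G\cap\mathbb B_K$ and let $f_d=f_B(T)$.*

*(a) For $\lambda=0$, the set of globally optimal solutions of (2) is $\mathcal M$. All of them induce the state $f_B$.*

*(b) No field in $\mathcal V$ steers $\mathring f$ to $f_d$ in a positive time less than $T$.*

*(c) Let $f_d^n\to f_d$ in $L^2$ and $0<\lambda_n\to0$, and let $B_n$ be globally optimal for (2) with the data $(f_d^n,\lambda_n)$. Then $f_{B_n}\to f_B$ uniformly on $[0,T]\times\mathbb R^6$, and $B_n\rightharpoonup B$ in $L^2(\mathcal P_B)$. If in addition $\|f_d^n-f_d\|_{L^2}^2=o(\lambda_n)$, then $D_xB_n\to D_xB^\dagger$ in $L^2([0,T]\times\mathbb R^3)$.*

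**Proof.** *Item (a):* The minimum is zero, so every minimizer lies in $\mathcal M$ by Theorem 10(b). Conversely, $f_B$ solves (1) for every field in $\mathcal M$, because $\partial_vf_B=0$ outside $\mathcal P_B\times\mathbb R^3$.

*Item (b):* After a shift in time, such a field would give a competitor with $T_0>0$.

*Item (c):* This is the usual argument for Tikhonov regularization, cf. [4]. Comparison with $B^\dagger$ gives

$$
\|f_{B_n}(T)-f_d^n\|_{L^2}^2+\lambda_n\|D_xB_n\|_{L^2}^2\le\|f_d-f_d^n\|_{L^2}^2+\lambda_n\|D_xB^\dagger\|_{L^2}^2 .
$$

Thus $f_{B_n}(T)\to f_d$ in $L^2$. By Proposition 1 and (a), every weak accumulation point of $(B_n)$ lies in $\mathcal M$. This proves the first two assertions.

Under the additional assumption, the inequality gives $\limsup\|D_xB_n\|_{L^2}\le\|D_xB^\dagger\|_{L^2}$. Hence $B^\dagger$ is the only weak accumulation point, and the convergence of $D_xB_n$ is strong. ∎
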